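# A Condition-Number-Free Rate for the Greedy Block Extended Kaczmarz Method on Some Low-Rank Matrices, and a Golden-Ratio Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy block extended Kaczmarz method interpolates between steepest descent and maximum-distance projections, and it is asked how much an intermediate relaxation parameter can gain over both. For each $\rho\in(0,1)$, matrices of fixed size, with unit rows and columns and unbounded condition number $\kappa$, are constructed on which the method with both parameters equal to $\rho$ has a convergence factor bounded away from one for every right-hand side. On these matrices it reaches a fixed accuracy in $O(\log\kappa)$ steps, while column parameters near $0$ or $1$ need $\Omega(\kappa^2)$ steps in the worst case. The least rank for which such matrices exist is two if $\rho<(3-\sqrt5)/2$ and three otherwise. The obstruction is a lower bound valid for every matrix with sufficiently coherent columns. All results are in exact arithmetic.

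**Keywords** Least squares · Extended Kaczmarz method · Greedy block · Condition number · Lower bound

**Mathematics Subject Classification** 65F10 · 65F20

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $x_{LS}=A^\dagger b$ be the minimum-norm solution of

$$\min_{x\in\mathbb R^n}\|b-Ax\|^2. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $A$ has no zero row or column, $\sigma_1\ge\dots\ge\sigma_r>0$ are its nonzero singular values, and $\kappa=\sigma_1/\sigma_r$.

The randomized extended Kaczmarz method [7, 17] solves (1.1) by interlacing column and row projections, and block versions were developed in [8, 14]. Greedy selection [2] led to blocks made of all distances above a threshold [5, 15, 16], a rule also used in sparse approximation [4]. Ke, Li and Yin [10] combined this rule with averaged projections in the greedy block extended Kaczmarz (GBEK) method, which has parameters $\rho_x,\rho_z\in(0,1]$. A tensor method with the same selection rule appears in [12].

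As $\rho_z\to0$, the column step of GBEK becomes a steepest descent step. At $\rho_z=1$, it is a maximum-distance projection unless there is a tie. Example 1 of [10] reports the shortest computing times in between, and the later experiments there use $\rho_x=\rho_z=1/2$. The theory does not predict such a gain. For matrices of fixed size, the bounds on the convergence factor in [10, 16] are all of the form $1-O(\kappa^{-2})$, as at the two ends. This suggests the following question.

*How much can an intermediate parameter gain over both ends? Can it remove the factor $\kappa^2$ for all right-hand sides at once?*

In this paper it is shown that, on suitable matrices, $\kappa^2$ can be replaced by $\log\kappa$. Put

$$\theta_*=\frac{\sqrt5-1}{2},\qquad \rho_*=\theta_*^2=\frac{3-\sqrt5}{2}\approx0.382 .$$

- If $\rho_z\ge\rho_*$ and the columns are sufficiently coherent, some right-hand side needs a constant times $\sigma_r^{-2}\min_j\|A_{(j)}\|^2$ steps (Theorem 1). This covers all sufficiently ill-conditioned rank-two matrices with unit columns (Corollary 1).
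- For every $\rho\in(0,1)$ there is a family of fixed size and unbounded $\kappa$ on which GBEK with $\rho_x=\rho_z=\rho$ has a convergence factor independent of $\kappa$ for every $b$. Its rank is two if $\rho<\rho_*$ and three otherwise (Theorem 2).
- On that family, small $\rho_z$, large $\rho_z$ and every single-column rule need $\Omega(\kappa^2)$ steps for some $b$ (Theorem 3).

The closest earlier ideas concern gradient methods. Steepest descent is slow because of a two-cycle [1], and it cannot converge superlinearly without terminating [9]. Changing the step length can break the cycle and give superlinear convergence in dimension two [3, 6]. In particular, the method of [6] alternates two line searches so that the error aligns with eigenvectors. A similar alternation occurs below, but the threshold produces it with no change to the method, and it has to be reached from every starting point. Other Kaczmarz methods have been designed for coherent or nearly singular systems [11, 13]. To the best of my knowledge, neither a $\kappa$-independent rate nor the barrier at $\rho_*$ has been shown for thresholded averaged projections.

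Section 2 recalls the method and proves the barrier. The fast matrices are constructed in Sect. 3 and are used to compare parameter choices in Sect. 4. Conclusions are given in Sect. 5.

## 2 The GBEK Method and a Barrier for Coherent Columns

Given a finite list of nonzero vectors $a_i$ and $\theta\in(0,1]$, define

$$M(e)=\max_i\frac{|a_i^Te|}{\|a_i\|},\qquad g(e)=\sum_{i:\ |a_i^Te|\ge\theta M(e)\|a_i\|}(a_i^Te)\,a_i,\qquad F(e)=e-\frac{g(e)^Te}{\|g(e)\|^2}\,g(e),$$

with $F(e)=e$ if $M(e)=0$. The indices in the sum form the *block*. Note that $F(te)=tF(e)$ for real $t$ and that $\|F(e)\|\le\|e\|$. Let $F_c$ be this map for the columns $A_{(j)}$ with $\theta=\sqrt{\rho_z}$, and let $F_r$ be the map for the rows $A^{(i)}$ with $\theta=\sqrt{\rho_x}$.

**Algorithm 1** (GBEK [10]). Set $x^{(0)}=0$ and $z^{(0)}=b$. For $k=0,1,\dots$:

1. Set $z^{(k+1)}=F_c(z^{(k)})$ and $f=b-z^{(k+1)}-Ax^{(k)}$.
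2. Obtain $\eta$ from $f$ by zeroing each $f_i$ with $f_i^2/\|A^{(i)}\|^2<\rho_x\max_l f_l^2/\|A^{(l)}\|^2$.
3. Set $x^{(k+1)}=x^{(k)}+\dfrac{\eta^Tf}{\|A^T\eta\|^2}A^T\eta$, or $x^{(k+1)}=x^{(k)}$ if $f=0$.

Put $y^{(k)}=A^\dagger(b-z^{(k)})$, $\tilde e^{(k)}=z^{(k)}-b_{R(A)^\perp}$ and $d^{(k)}=y^{(k+1)}-x^{(k)}$. Since $b-z^{(k+1)}\in R(A)$, it holds that $f=Ad^{(k)}$, and therefore

$$\tilde e^{(k+1)}=F_c(\tilde e^{(k)}),\qquad y^{(k+1)}-x^{(k+1)}=F_r(d^{(k)}),\qquad x_{LS}-y^{(k)}=A^\dagger\tilde e^{(k)}. \tag{2.1}$$

Write $\mathrm{RSE}_k=\|x^{(k)}-x_{LS}\|^2/\|x_{LS}\|^2$. The next lemma converts information on the column steps into a lower bound for this error.

**Lemma 1.** *Suppose that $x_{LS}\neq0$ and $\|A^\dagger(z^{(l+1)}-z^{(l)})\|\le\Lambda\|z^{(l+1)}-z^{(l)}\|$ for all $l$. Then, for any $\rho_x$,*

$$\mathrm{RSE}_k\ge\frac14\quad\text{whenever}\quad k\le\frac{\|x_{LS}\|^2}{16\Lambda^2\|b\|^2}.$$

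*Proof.* The column steps are orthogonal projections onto subspaces, so $\sum_l\|z^{(l+1)}-z^{(l)}\|^2\le\|b\|^2$. By the Cauchy–Schwarz inequality,

$$S:=\sum_{l<k}\|y^{(l+1)}-y^{(l)}\|\le\Lambda\sqrt k\,\|b\|.$$

Since $x^{(0)}=y^{(0)}=0$ and $\|x^{(l+1)}-y^{(l+1)}\|\le\|x^{(l)}-y^{(l+1)}\|$, both $\|y^{(k)}\|$ and $\|x^{(k)}-y^{(k)}\|$ are at most $S$. Hence $\|x^{(k)}\|\le2S\le\|x_{LS}\|/2$. □

**Theorem 1.** *Let $\theta=\sqrt{\rho_z}$, $\tilde\phi_{\min}=\min_j\|A_{(j)}\|^2$ and $\hat\theta=\theta+(1-\theta)\tilde\phi_{\min}/\|A\|_F^2$. Suppose that, after changing the signs of some columns, the cosine between any two columns is at least $c$, where*

$$c\,\hat\theta\,(1+\theta)>1. \tag{2.2}$$

*Then there is a nonzero $b\in R(A)$ such that, for every $\rho_x$,*

$$\mathrm{RSE}_k\ge\frac14\quad\text{for all}\quad k\le\frac{\tilde\phi_{\min}}{128\,\sigma_r^2}.$$

*Proof.* Let $\hat a_j$ be the normalized columns with the chosen signs. For a vector $z$, write $h_j=\hat a_j^Tz$. Call $z$ *one-sided* if, for $z$ or for $-z$,

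$$M=\max_jh_j>0,\qquad -\theta M<\min_jh_j\le0 .$$

It is first shown that $F_c$ preserves this property.

The block of a one-sided vector contains only indices with $h_j\ge\theta M$. The direction of the step is thus the convex combination $v=\sum_j w_j\hat a_j$ over the block, with $w_j$ proportional to $\|A_{(j)}\|^2h_j$. A maximizing index has weight at least $\tilde\phi_{\min}/\|A\|_F^2$, so $v^Tz\ge\hat\theta M$. Moreover, $\hat a_j^Tv\ge c$ and $c\le\|v\|^2\le1$. The new values therefore satisfy

$$h_j'=h_j-\frac{(v^Tz)(\hat a_j^Tv)}{\|v\|^2}\le h_j-c\hat\theta M,\qquad \sum_jw_jh_j'=0 .$$

By (2.2), it follows that

$$\min_jh_j'\le-c\hat\theta M,\qquad 0\le\max_jh_j'\le(1-c\hat\theta)M<\theta\,c\hat\theta M .$$

So $F_c(z)$ is one-sided. Condition (2.2) also gives $c>1/2$. Since $\|A^\dagger v\|\le\tilde\phi_{\min}^{-1/2}$ and $\|v\|^2>1/2$, Lemma 1 applies to any one-sided $b$ with $\Lambda^2=2/\tilde\phi_{\min}$.

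Let $\Gamma=\tilde\phi_{\min}/\sigma_r^2$. The claim is trivial for $\Gamma<128$, so assume $\Gamma\ge128$. A unit left singular vector $u_r$ for $\sigma_r$ satisfies $|\hat a_j^Tu_r|\le\Gamma^{-1/2}$. By continuity, there is a $t$ with $|t|\le2\Gamma^{-1/2}<1/3$ such that $b=u_r+t\hat a_1$ has $\min_j\hat a_j^Tb=0$. This $b$ is a nonzero vector of $R(A)$, so it is one-sided. Finally, $\|x_{LS}\|\ge|u_r^Tb|/\sigma_r\ge\|b\|/(2\sigma_r)$, and Lemma 1 gives the result. □

**Corollary 1.** *Let $A$ have rank two and $n$ unit columns, with $\kappa\ge3n$. If $\rho_z\ge\rho_*$, then some $b$ has $\mathrm{RSE}_k\ge1/4$ for all $k\le\kappa^2/(128n)$ and every $\rho_x$.*

*Proof.* Each column is within distance $\sigma_2$ of the first left singular direction, and $\sigma_2^2\le n/\kappa^2$. Hence one may take $c=1-2n/\kappa^2\ge1-2/(9n)$. The quantity $\hat\theta(1+\theta)=\theta+\theta^2+(1-\theta^2)/n$ increases with $\theta$ and equals $1+\theta_*/n$ at $\theta_*$. Thus (2.2) holds. □

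**Remark 1.** Theorem 1 places no restriction on size or rank. For the value $\rho_z=1/2$ used in [10], it applies whenever all cosines are at least $0.83$.

## 3 Convergence Independent of the Condition Number

Fix $\rho\in(0,1)$, let $\theta=\sqrt\rho$, and put $\omega_2=(1-\theta)/(1+\theta)$. A number $\beta\in(0,\theta)$ is chosen as follows, with $\omega_1=(\theta-\beta)/(1-\theta)$.

If $\theta<\theta_*$, set $r=2$ and take $\max\{0,2\theta-1\}<\beta<\min\{\omega_2,\theta/(2-\theta)\}$. This is possible because $2\theta-1<\omega_2$ is equivalent to $\theta<\theta_*$. Then

$$\beta<\omega_1<1,\qquad \beta<\omega_2 . \tag{3.1}$$

If $\theta\ge\theta_*$, set $r=3$ and choose $\beta$ so that $\omega_1=(1-\theta)/20$. Put $T=\theta(1+\beta)$, $\chi=\beta/T$ and $\psi=\sqrt{1-\chi^2}$. Then $\beta>0.6$, $\chi>0.37$ and $\omega_1<0.02$. Since $\theta\ge1/(1+\theta)$,

$$\theta-\chi\ge\frac1{1+\theta}-\chi=\frac{\theta-\beta}{\theta(1+\theta)(1+\beta)}\ge5\omega_1^2 . \tag{3.2}$$

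Let $W$ be a large integer and $\delta=W^{-1/2}$. Let $\delta'=\delta$ if $r=3$ and $\delta'=0$ if $r=2$. For small $\epsilon>0$, define the unit vectors

$$a(t_1,t_2)=\Big(\sqrt{1-t_1^2-\epsilon^2t_2^2},\ t_1,\ \epsilon t_2\Big)^T,$$

and form the following list $a_1,\dots,a_N$.

| Class | Vectors | Copies of each |
|---|---|---|
| $\mathsf E$ (exterior) | $a(0,1),\ a(0,-1)$ | $1$ |
| $\mathsf I$ (interior) | $a(-\delta',\beta),\ a(\delta',-\beta)$ | $W$ |
| $\mathsf K$ (kick, only if $r=3$) | $a(\psi,0)=(\chi,\psi,0)^T$ | $W^2$ |
| $\mathsf C$ (central) | $a(\delta',\beta W^{-2}),\ a(-\delta',-\beta W^{-2})$ | $W^3$ |

These vectors span a space $V$ of dimension $r$. Let $B$ be the matrix with rows $a_i^T$, and define

$$A_\epsilon=(BB^T)^{1/2}.$$

By the polar decomposition, $A_\epsilon=QB^T$, where $Q$ maps $V$ isometrically onto $R(A_\epsilon)$. The rows and the columns of $A_\epsilon$ are therefore the unit vectors $Qa_i$. For $\rho_x=\rho_z=\rho$, both $F_c$ and $F_r$ act on $R(A_\epsilon)$ as copies of the map $F$ of this list.

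The idea of the construction is as follows. When both exterior vectors are selected, their large components nearly cancel, and a long step results. A central step then restores the cancellation more accurately than before. The other two classes drive every orbit towards this alternation. For $r=3$, the interior vectors create a one-sided oscillation, but their tilt makes it drift until the kick vector is selected and ends it.

**Conventions.** Constants in $O(\cdot)$ and $\asymp$ depend only on $\theta$. First $W$ is fixed sufficiently large, and then $\epsilon\le\delta^4$ is taken sufficiently small. For $e\in V$, write

$$e=(p,q,s/\epsilon)^T,\qquad \xi=(p,q,s),\qquad u=p/s,\qquad \ell=\chi p+\psi q,$$

where $q=0$ and $\ell:=0$ if $r=2$. Up to $O(\delta\|\xi\|)$, the inner products of $e$ with the four classes are $p\pm s$, $p\pm\beta s$, $\ell$ and $p$. Hence

$$M=\max\{|p|+|s|,|\ell|\}+O(\delta\|\xi\|)\asymp\|\xi\|. \tag{3.3}$$

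The *type* of a step is the lowest class in the table that meets the block. In a step of type $\mathsf I$ or $\mathsf E$, it holds that $|\ell|<\theta M$ and $|p|\le(\theta+O(\delta))M$. Consequently $M=|p|+|s|+O(\delta M)\asymp|s|$, and

$$|u|\ge\omega_1-O(\delta)\ \text{ for type }\mathsf I,\qquad |u|\le\omega_1+O(\delta)\ \text{ for type }\mathsf E. \tag{3.4}$$

The row iteration follows a moving target, so perturbed orbits must be allowed. Call a finite sequence in $V$ *admissible* if

$$\sqrt\epsilon\le\|e_k\|\le2,\qquad \|e_{k+1}-F(e_k)\|\le\epsilon^8 .$$

Then $\epsilon^{3/2}\le\|\xi_k\|\le2$, so each perturbation is at most $\epsilon^6\|\xi_k\|$ for every $k$. In the next lemma, primes on $\xi$ and its coordinates denote the following terms of an admissible sequence.

**Lemma 2.** *The steps of an admissible sequence have the following properties.*

*(i) For type $\mathsf C$, $\xi'=(0,q,s)+O(\delta\|(q,s)\|)$. The next type is $\mathsf K$ or $\mathsf E$.*

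*(ii) For type $\mathsf K$, $\xi'=\xi-\ell\,(\chi,\psi,0)+O(\delta^2M)$.*

*(iii) For type $\mathsf I$, $p'=-\beta|s|\operatorname{sgn}p+O(\delta|s|)$ and $s'=(1+O(\delta^2))s$. If $r=3$, then*

$$q'/s'=q/s+\delta(|u|+\beta)+O(\delta^2),$$

*and the next type is $\mathsf I$ or $\mathsf K$.*

*(iv) Consider type $\mathsf E$ with $|u|\le\omega_2/2$, which is automatic if $r=3$. Then $|u|\ge\epsilon^{3/2}/4$, the next type is $\mathsf C$, and $|q''|\le(1-\delta^2/2)|q|+2\epsilon^8$. If the step after that has type $\mathsf E$, then $|u''|\le|u|/2$.*

*Proof.* Suppose that the step has type $\mathsf I$ or $\mathsf K$ and that only one distinct vector $a$ of this class is selected. The classes above it in the table have $O(\delta^2)$ times as many members, and $|a^Te|\ge\theta M$. Hence

$$F(e)=e-(a^Te)\,a+O(\delta^2M), \tag{3.5}$$

and $s$ changes by $O(\epsilon M)$. This proves (ii).

For type $\mathsf I$, the smaller of the two interior inner products has modulus at most

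$$\big||p|-\beta|s|\big|+O(\delta M)\le\big(\max\{\theta-\beta(1-\theta),\beta\}+O(\delta)\big)M<\theta M .$$

So (3.5) applies with $a=a(-\sigma\delta',\sigma\beta)$, where $\sigma=\operatorname{sgn}u$, and it gives the formulas in (iii). Now $|u'|=\beta+O(\delta)$. This excludes type $\mathsf C$ because $\beta<\theta(1+\beta)$. For $r=3$ it also excludes type $\mathsf E$, by (3.4).

For (i), call a block *full* if it consists exactly of the classes $\mathsf E$, $\mathsf I$ and $\mathsf C$. The sum of $a_ia_i^T$ over a full block is diagonal. Indeed, the $(1,2)$ and $(1,3)$ entries vanish by symmetry, and the $(2,3)$ entries of classes $\mathsf I$ and $\mathsf C$ cancel. The sum is a multiple of $\operatorname{diag}(1,g_2,\epsilon^2g_3)$, where $g_2=\delta'^2(1+O(\delta^2))$ and $0<g_3=O(\delta^4)$. For a full block, $\|(q,s)\|=O(|p|)$, and $F$ sends $\xi$ to

$$\big((1-t)p,\ (1-tg_2)q,\ (1-t\epsilon^2g_3)s\big),\qquad t=\frac{p^2+g_2q^2+g_3s^2}{p^2+g_2^2q^2+\epsilon^2g_3^2s^2}=1+O(\delta^2)\frac{q^2+s^2}{p^2}. \tag{3.6}$$

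This gives the formula in (i) for full blocks.

Since $\chi<\theta$ when $r=3$, the block is full whenever $\|(q,s)\|/|p|$ is below a constant depending on $\theta$. Otherwise $M=O(\|(q,s)\|)$. The central class then gives $g(e)=m_*p\,((1,0,0)^T+O(\delta))$ and $g(e)^Te=m_*p^2(1+O(\delta))$, where $m_*\in\{W^3,2W^3\}$. The formula follows again. In both cases $p'=O(\delta M')$, which excludes types $\mathsf C$ and $\mathsf I$.

In (iv), the block consists of both exterior vectors. With $\alpha^2=1-\epsilon^2$, a direct calculation shows that for this block $F$ sends $\xi$ to $(\bar p,q,\bar s)$, where

$$\bar p=-\frac{(1-2\epsilon^2)\,u}{\alpha^4u^2+\epsilon^2}\,s,\qquad \bar s=-\alpha^2u\,\bar p,\qquad \|(\bar p,\bar s/\epsilon)\|\le\frac{|u|\,\|e\|}{\epsilon}. \tag{3.7}$$

As $q=O(|s|)=O(\epsilon)$ and $\|e'\|\ge\sqrt\epsilon$, it follows that $|u|\ge\epsilon^{3/2}/4$.

The next block is full. If $|u|\le\sqrt\epsilon$, this holds because (3.7) gives $\|(q',s')\|=O(\sqrt\epsilon)|p'|$. If $|u|>\sqrt\epsilon$, then $s'=(1+O(\epsilon))s$ and $|p'|=(1+O(\epsilon))|s/u|$. For $r=3$, the inequality $|\ell|<\theta M$ gives $\psi|q|\le(\theta+2|u|+O(\delta))|s|$. So (3.2) and (3.4) yield

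$$\theta(|p'|+|s'|)-|\ell'|\ge\big(\theta-\chi-2u^2-O(\delta)\big)|p'|\ge2\omega_1^2|p'|,$$

and the kick vector is not selected. For either rank, all other vectors are selected because $|s'/p'|\le\omega_2/2+O(\epsilon)$.

Formula (3.6) now gives the bound for $q''$. If type $\mathsf E$ follows, then $q''=O(|s''|)$, and hence $q'=O(|s'|)$. By (3.6) and (3.7),

$$|u''|=O(\delta^2)|s'/p'|+O(\epsilon^6)=O(\delta^2)|u|\le|u|/2 .\qquad\square$$

**Lemma 3.** *There is a constant $C_1$, depending only on $\theta$ and $W$, such that every admissible sequence has fewer than $C_1\ln(1/\epsilon)$ steps.*

*Proof.* By Lemma 2(iv), a run of pairs $\mathsf{EC}$ that starts with $|u|\le\omega_2/2$ has length $O(\ln(1/\epsilon))$.

Let $r=2$. By Lemma 2(i), only such pairs occur after the first step of type $\mathsf C$. That step is among the first four, by (3.1), (3.4) and the following transitions.

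- Type $\mathsf E$ with one selected vector gives $|u'|=1+O(\delta)$, so type $\mathsf I$ or $\mathsf C$ follows.
- Type $\mathsf I$ gives $|u'|=\beta+O(\delta)$, so type $\mathsf E$ with both vectors follows.
- Type $\mathsf E$ with both vectors has $|u|\le\omega_2+O(\delta)$. By (3.7), $|p'|\ge((1+\theta)/2-O(\delta))M'$, so type $\mathsf C$ follows.

Let $r=3$. During a run of type $\mathsf I$, the ratio $q/s$ is $O(1)$ and increases by at least $\beta\delta$ in each step. Such a run has length $O(1/\delta)$. By Lemma 2, a run without type $\mathsf K$ is either a run of type $\mathsf I$ or an alternation of $\mathsf E$ and $\mathsf C$. Each such run therefore has length $O(1/\delta+\ln(1/\epsilon))$.

After a step of type $\mathsf K$, $\ell'=O(\delta^2M)$. Type $\mathsf K$ can thus repeat only if $M'\le M/2$, so an initial run of this type has length $O(\ln(1/\epsilon))$.

Call a step of type $\mathsf K$ *regular* if it follows type $\mathsf C$ or $\mathsf I$. By Lemma 2(i)–(iii), it has $M'\asymp M$. Its output therefore satisfies

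$$\psi q=-\chi p+O(\delta^2\|\xi\|),\qquad \Phi:=\max\{|p|,\omega_1|s|/2\}\asymp\|\xi\|, \tag{3.8}$$

and the next type is not $\mathsf K$. It follows that all steps of type $\mathsf K$ after the initial run are regular. Let $\xi$ and $\xi^+$ be the outputs of two successive regular steps. There are two cases.

*Case 1: $j\ge1$ steps of type $\mathsf I$ lie between them.* Scale so that $s=1$. Then $\Phi=|p|\ge\omega_1-O(\delta)$. The intermediate terms $\xi_1,\dots,\xi_j$ satisfy

$$s_i=1+O(\delta),\qquad p_i=(-1)^i\beta\operatorname{sgn}p+O(\delta),\qquad q_i-q_{i-1}=O(\delta).$$

The selection rule gives $|\ell_i|\le T+O(\delta)$ for $1\le i<j$, and $|\ell_j|\ge T-O(\delta)$. Also, $p^+=p_j-\chi\ell_j+O(\delta)$.

If $j=1$, then $\ell_1=-\chi(\beta+|p|)\operatorname{sgn}p+O(\delta)$ by (3.8). Hence

$$p^+=\big(\chi^2(\beta+|p|)-\beta\big)\operatorname{sgn}p+O(\delta).$$

The bracket is at most $\chi^2|p|$ and at least $\chi T-\beta-O(\delta)=-O(\delta)$.

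If $j\ge2$, then $\chi\beta+\psi|q_j|\le T+O(\delta)$. For $j=2$, this holds because $p_1$ and $q_1$ have the same sign. For $j\ge3$, it holds because $p_{j-1}$ and $p_{j-2}$ have opposite signs. Together with $|\ell_j|\ge T-O(\delta)$, this forces $\ell_j=T\operatorname{sgn}p_j+O(\delta)$. Since $\chi T=\beta$, it follows that $p^+=O(\delta)$.

In both situations,

$$\Phi^+\le\big(\max\{\chi^2,1/2\}+O(\delta)\big)\Phi,\qquad j=O(1/\delta).$$

*Case 2: $j\ge0$ pairs $\mathsf{EC}$, possibly preceded by one step of type $\mathsf C$, lie between them.* The term $\xi_*$ preceding $\xi^+$ is the output of a step of type $\mathsf C$, so $p_*=O(\delta M_*)$. Selection of the kick vector gives $\psi|q_*|\ge\theta|s_*|-O(\delta M_*)$, and thus $|q_*|\asymp M_*$. By Lemma 2(ii) and $\omega_1/(2\theta)<\chi$,

$$\Phi^+\le(\chi+O(\delta))\,\psi|q_*| .$$

On the other hand, (3.8) and Lemma 2(i), (iv) give

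$$\psi|q_*|\le(\chi+O(\delta))(1-\delta^2/2)^j\,\Phi+4\epsilon^8/\delta^2 .$$

The last term is $O(\delta|q_*|)$. Hence $\Phi^+\le(\chi^2+O(\delta))(1-\delta^2/2)^j\Phi$.

In both cases $\Phi^+\le\lambda^{k}\Phi$, where $k$ is the number of steps from $\xi$ to $\xi^+$ and $\lambda<1$ depends only on $\theta$ and $W$. By (3.8), $\Phi$ stays between a multiple of $\epsilon^{3/2}$ and $2$. So at most a constant times $\ln(1/\epsilon)$ steps separate the first regular step from the last. The remaining steps form the initial run of type $\mathsf K$ and at most two runs without that type. □

With Lemma 3, the convergence of the coupled iteration is obtained as follows.

**Theorem 2.** *For every $\rho\in(0,1)$ there are $N$, $\epsilon_0>0$, $C>0$ and $\gamma\in(0,1)$, depending only on $\rho$, with the following property. For $0<\epsilon\le\epsilon_0$, the symmetric $N\times N$ matrix $A_\epsilon$ has unit rows and columns and satisfies $C^{-1}\le\epsilon\kappa\le C$. Its rank is two if $\rho<\rho_*$ and three otherwise. For every $b\in\mathbb R^N$, the GBEK method with $\rho_x=\rho_z=\rho$ satisfies*

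$$\|x^{(k)}-x_{LS}\|\le C\kappa^{10}\gamma^k\|x_{LS}\|,\qquad k\ge0 .$$

*In particular, a tolerance $\mathrm{tol}\in(0,1)$ on the relative solution error is reached in $O(\log(\kappa/\mathrm{tol}))$ steps.*

*Proof.* Since $M(e)\le\|Be\|\le\sqrt N M(e)$, estimate (3.3) shows that $\sigma_1$ and $\sigma_r/\epsilon$ lie between positive constants depending on $\rho$. This gives the bounds on $\kappa$.

Let $L=\lceil C_1\ln(1/\epsilon)\rceil$ and $\mu=2\sqrt\epsilon$, with $\epsilon$ so small that $L\epsilon^8\le\sqrt\epsilon$ and $\mu\le\epsilon^{1/4}$. For any sequence in $V$ and any $R>0$,

$$\|e_0\|\le R,\quad \|e_{k+1}-F(e_k)\|\le\epsilon^8R\ \ (0\le k<L)\quad\Longrightarrow\quad\|e_L\|\le\mu R. \tag{3.9}$$

Indeed, after scaling to $R=1$, all norms are at most $2$. By Lemma 3, one of them is below $\sqrt\epsilon$, and later perturbations add at most $L\epsilon^8$.

If $x_{LS}=0$, all $x^{(k)}$ vanish. Otherwise, scale so that $\|x_{LS}\|=1$, which gives $\|\tilde e^{(0)}\|\le\sigma_1$. Applying (3.9) to the column errors and using (2.1) yields

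$$\|y^{(k)}-x_{LS}\|\le\kappa\mu^{\lfloor k/L\rfloor}.$$

By (2.1) again, $d^{(k+1)}=F_r(d^{(k)})+(y^{(k+2)}-y^{(k+1)})$. Put $R_j=2\kappa\epsilon^{-8}\mu^j$. For $k\ge jL$, the perturbation in this recursion is at most $\epsilon^8R_j$. Since $\|d^{(0)}\|\le1+\kappa\le R_0$, induction with (3.9) gives $\|d^{(jL)}\|\le R_j$. For $jL\le k<(j+1)L$, it follows that

$$\|x^{(k)}-x_{LS}\|\le\|d^{(k)}\|+\|y^{(k+1)}-x_{LS}\|\le3R_j\le6\kappa\epsilon^{-8}\mu^{-1}(\mu^{1/L})^k .$$

Finally, $L\le2C_1\ln(1/\epsilon)$ for small $\epsilon$, so $\mu^{1/L}\le\gamma:=e^{-1/(8C_1)}$. □

**Remark 2.** Theorem 2 and Corollary 1 determine the least possible rank. A rank-one matrix has $\kappa=1$. For $\rho\ge\rho_*$, no family of rank two with fixed size, unit columns and unbounded $\kappa$ satisfies the estimate of Theorem 2.

**Remark 3.** For $\rho<\rho_*$, the column iteration on $A_\epsilon$ terminates or converges Q-superlinearly for every $b$. It is unperturbed and has $q=0$, so the transitions in the proof of Lemma 3 hold without a lower bound on the norm. The iteration therefore ends in pairs $\mathsf{EC}$. By (3.6) and (3.7), each pair multiplies $u$ by $\alpha^2g_3<1$, and each of its two steps multiplies the error norm by $O(|u|/\epsilon)$, which tends to zero. This cannot happen for steepest descent [9].

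## 4 Comparison with Other Parameter Choices

In this section, the speed in Theorem 2 is shown to be lost near both ends of the parameter range. The comparison is proved rather than computed.

**Theorem 3.** *Let $\rho$ and $A_\epsilon$ be as in Theorem 2, with $\epsilon$ sufficiently small. There are $\rho_0,c_0>0$, depending only on $\rho$, such that in each of the following cases some $b$ has $\mathrm{RSE}_k\ge1/4$ for all $k\le c_0\kappa^2$ and every $\rho_x$:*

*(i) $\rho_z\le\rho_0$;*

*(ii) $\rho_z\ge(1+\sqrt\rho)^2/4$;*

*(iii) each column step is replaced by the orthogonal projection along a single column, chosen by any rule.*

*Proof.* For (ii) and (iii), take $e=(\epsilon,0,\alpha)^T$ and $b=Qe$, so that $\|b\|=1$. The inner products of $e$ with the exterior vectors are $2\alpha\epsilon$ and $0$. All others have modulus at most $(1+\beta)\epsilon$. Therefore

$$\|x_{LS}\|\ge\frac{\|b\|^2}{\|A_\epsilon^Tb\|}\ge\frac1{2\sqrt N\,\epsilon}.$$

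In case (ii), only $a(0,1)$ is selected, because $(1+\theta)\alpha>1+\beta$. The step produces a nonzero multiple of $(-\epsilon,0,\alpha)^T$, and the same argument repeats. So in both cases every step uses a single unit column, and Lemma 1 applies with $\Lambda=1$.

For (i), let $u_1,u_r$ be unit eigenvectors of $A_\epsilon$ for $\sigma_1,\sigma_r$. All entries of $A_\epsilon^2=BB^T$ lie in $[1/3,1]$. The Perron vector $u_1$ thus has all entries at least $1/(3\sqrt N)$. Put $t_i=(u_r)_i/(u_1)_i$ and $\varsigma=1/(20N)$. For each $i$, the set of $\lambda\in[1,2]$ with $|1+\lambda t_i|<\varsigma$ or $|\lambda-t_i|<\varsigma$ has length at most $10\varsigma$. Hence there is a $\lambda\in[1,2]$ for which all entries of

$$w=u_1+\lambda u_r,\qquad \bar w=\lambda u_1-u_r$$

have modulus between $1/(60N^{3/2})$ and $3$.

Take $\rho_0=1/(180^2N^3)$ and $b=u_1/\sigma_1+\lambda u_r/\sigma_r$. Whenever $A_\epsilon^Tz^{(k)}$ is a nonzero multiple of $w$ or $\bar w$, every column is selected. The step then stays in the span of $u_1$ and $u_r$, and it makes $A_\epsilon^Tz^{(k+1)}$ orthogonal to $A_\epsilon^Tz^{(k)}$. It does not terminate, because $\sigma_1\neq\sigma_r$. So the two directions alternate forever, as in the two-cycle of [1], and Lemma 1 applies with $\Lambda=\sqrt5/\sigma_1$. Since $\|x_{LS}\|^2\ge\|b\|^2/(2\sigma_r^2)$, the bound holds for $k\le\kappa^2/160$. □

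**Remark 4.** Lemma 1 uses only that each row step is an orthogonal projection onto an affine set containing $y^{(k+1)}$. Case (iii) therefore also covers every realization of the randomized extended Kaczmarz method in the form analysed in [7].

## 5 Conclusions

An intermediate relaxation parameter can make the GBEK method exponentially faster than both of its limiting cases. For every $\rho\in(0,1)$, with $\rho_x=\rho_z=\rho$, there are equilibrated matrices of fixed size on which the worst-case number of steps drops from $\Omega(\kappa^2)$ to $O(\log\kappa)$. Rank two suffices exactly when $\rho<(3-\sqrt5)/2$, and rank three suffices otherwise. From that value on, every matrix with sufficiently coherent columns has a slow right-hand side.

The fast matrices are specially constructed and have many repeated rows, and a Krylov method solves them in at most three steps. They show what the greedy threshold is capable of, and no claim is made for typical matrices or for floating-point arithmetic. Whether an unbounded gain persists on a natural class of large full-rank matrices remains open.

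## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. **11**, 1–16 (1959)
2. Bai, Z.-Z., Wu, W.-T.: On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J. Sci. Comput. **40**(1), A592–A606 (2018)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Blumensath, T., Davies, M.E.: Stagewise weak gradient pursuits. IEEE Trans. Signal Process. **57**(11), 4333–4346 (2009)
5. Chen, J.-Q., Huang, Z.-D.: On a fast deterministic block Kaczmarz method for solving large-scale linear systems. Numer. Algorithms **89**(3), 1007–1029 (2022)
6. Dai, Y.-H., Yuan, Y.-X.: Alternate minimization gradient method. IMA J. Numer. Anal. **23**, 377–393 (2003)
7. Du, K.: Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer. Linear Algebra Appl. **26**(3), e2233 (2019)
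8. Du, K., Si, W.-T., Sun, X.-H.: Randomized extended average block Kaczmarz for solving least squares. SIAM J. Sci. Comput. **42**(6), A3541–A3559 (2020)
9. Forsythe, G.E.: On the asymptotic directions of the $s$-dimensional optimum gradient method. Numer. Math. **11**, 57–76 (1968)
10. Ke, N.-H., Li, R., Yin, J.-F.: Greedy block extended Kaczmarz method for solving the least squares problems. Bull. Malays. Math. Sci. Soc. **47**, 148 (2024)
11. Ke, Y., Luo, H.: Robust Kaczmarz methods for nearly singular linear systems. arXiv:2602.21916 (2026)
12. Mabiala, J., Tondji, L.: A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product. arXiv:2608.21705 (2026)
13. Needell, D., Ward, R.: Two-subspace projection method for coherent overdetermined systems. J. Fourier Anal. Appl. **19**, 256–269 (2013)
14. Needell, D., Zhao, R., Zouzias, A.: Randomized block Kaczmarz method with projection for solving least squares. Linear Algebra Appl. **484**, 322–343 (2015)
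15. Niu, Y.-Q., Zheng, B.: A greedy block Kaczmarz algorithm for solving large-scale linear systems. Appl. Math. Lett. **104**, 106294 (2020)
16. Xiao, A.-Q., Yin, J.-F., Zheng, N.: On fast greedy block Kaczmarz methods for solving large consistent linear systems. arXiv:2210.05128 (2022)
17. Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. **34**(2), 773–793 (2013)
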